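# When Does the Penalty Balancing Principle Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalty balancing principle tunes a multi-penalty regularizer by making every weighted penalty equal to $1/\gamma$ times the residual. It has been proposed for manifold regularization on numerical evidence. We determine the weights $\gamma$ for which it learns from $m$ noisy samples. We first prove that its fixed point algorithm is a descent method for any number of arbitrary penalties, and deduce a convergence theorem. For kernels with eigenvalues of order $i^{-b}$, balanced solutions that are consistent in the kernel norm exist if and only if $1\ll\gamma\ll m^{b/(b+1)}$. In this window the algorithm finds such a solution, and we give matching upper and lower error estimates. For compact second penalties and regularly varying spectra, the window ends in a sharp threshold. We compute its constant and the exact error below it. For the graph Laplacian penalty, the principle attains the known a priori rates at each fixed target. It also detects the cluster assumption and then attains the rate $m^{-1/2}$. No deterministic weight makes the a priori rates uniform over a source class.

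**Keywords:** Learning theory, Manifold regularization, Penalty balancing principle, Fixed point algorithm, Sharp threshold.

**Mathematics Subject Classification 2020:** 68T05, 62G08, 65J20.

## 1 Introduction

Let $\rho$ be an unknown probability measure on $X\times\mathbb R$, where $X$ is a compact metric space. We observe independent pairs $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ drawn from $\rho$, and further independent inputs $x_{m+1},\dots,x_n$ drawn from the marginal $\rho_X$. Multi-penalty regularization estimates the regression function $f_\rho$ in a reproducing kernel Hilbert space $\mathcal H_K$ by

$$f_{\mathbf z,\lambda}=\underset{f\in\mathcal H_K}{\operatorname{argmin}}\ \{\psi_0(f)+\lambda_1\psi_1(f)+\lambda_2\psi_2(f)\},\tag{1}$$

where $\psi_0(f)=\frac1m\sum_{i\le m}(f(x_i)-y_i)^2$, $\psi_1(f)=\|f\|_K^2$ and $\psi_2(f)=\|Bf\|_K^2$ for a bounded operator $B$. The manifold regularization of Belkin et al. [1] is the case

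$$\|Bf\|_K^2=\frac1{2n^2}\sum_{i,j=1}^n\omega(x_i,x_j)(f(x_i)-f(x_j))^2,\tag{2}$$

with a symmetric measurable weight $\omega:X\times X\to[0,1]$.

Caponnetto and De Vito [2] obtained optimal rates for one penalty. Rastogi [3] extended them to (1) under a general source condition, and distributed and subsampled versions followed [4, 5]. These results choose the parameters a priori, with $\lambda_2$ of smaller order than $\lambda_1$. For computation, [3] proposes a different choice, the *penalty balancing principle* (PB-principle). Given $\gamma>0$, it looks for a *balanced pair*, that is, a solution $\lambda\in(0,\infty)^2$ of

$$\gamma\lambda_1\psi_1(f_{\mathbf z,\lambda})=\gamma\lambda_2\psi_2(f_{\mathbf z,\lambda})=\psi_0(f_{\mathbf z,\lambda})>0.\tag{3}$$

A balanced pair always has $\lambda_2\ge\lambda_1/\|B\|^2$. It therefore lies outside the regime in which the rates of [3] are proved. This leads to our question: *for which $\gamma$, if any, does the PB-principle learn, and how fast?*

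The principle comes from augmented Tikhonov regularization [6, 7, 8] and is related to Regińska's rule [9, 10]. Ito et al. [8] gave a posteriori error estimates for small deterministic noise, and Gockenbach and Gorgin [11] studied the one-penalty rule in that setting. In learning, the noise level does not tend to zero, so such estimates give no consistency. Dunlop et al. [12] studied the related problem of recovering prior hyperparameters by posterior maximization.

The fixed point algorithm used in [3] was introduced in [7] without analysis. In [8] its update map is shown to be monotone under a condition on a Hessian. Bortolotti et al. [13] treat a companion iteration, with penalties bounded away from zero, and show that its limit points are stationary. We know of no convergence theorem for the algorithm itself, and of no learning rate for (3).

Section 2 proves that the algorithm is a descent method and describes its limits. Section 3 finds the window of consistent weights, the error inside it, and the threshold at its upper end. Section 4 applies these results to the penalty (2).

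### 1.1 Mathematical Preliminaries and Notations

Let $K$ be a Mercer kernel, $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. Inner products without a subscript are those of $\mathcal H_K$. The integral operator $L_K=\mathbb E[K_x\otimes K_x]$ satisfies $\langle L_Kf,f\rangle=\|f\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$. Its eigenvalues are $\mu_1\ge\mu_2\ge\dots$, with orthonormal eigenvectors $e_i$.

Write $Sf=(f(x_i))_{i\le m}$, and give $\mathbb R^m$ the norm $\|c\|_m^2=\frac1m\sum c_i^2$. Put

$$T=S^*S,\qquad\xi_i=y_i-f_\rho(x_i),\qquad\zeta=S^*\xi,\qquad A_m=B^*B,\qquad P_\lambda=\lambda_1I+\lambda_2A_m.$$

For $t>0$ we use the dual norms

$$|f|_t^2=\|f\|_\rho^2+t\|f\|_K^2,\qquad|f|_{t,*}=\|(L_K+t)^{-1/2}f\|_K.$$

"With high probability" (w.h.p.) means on events whose probability tends to one as $m\to\infty$.

**Assumption 1.** *The space $\mathcal H_K$ is infinite dimensional, $L_K$ is injective on it, and $0\ne f_\rho\in\mathcal H_K$. The conditional variance of the noise is bounded below by a positive constant, and its conditional fourth moment is bounded.*

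**Assumption 2.** *The operator $B$ may depend on the inputs but not on the labels, and $\|A_m-A\|\to0$ in probability for a fixed bounded operator $A$.*

Assumption 2 holds for every fixed $B$. It also holds for (2), with $A$ compact, since $A_m$ is then a V-statistic with a bounded kernel taking values in the Hilbert–Schmidt operators. We write

$$\sigma^2=\mathbb E\xi_1^2,\qquad R_1=\|f_\rho\|_K,\qquad R_2=\langle Af_\rho,f_\rho\rangle^{1/2}.$$

**Assumption 3.** (Polynomial decay, used only where stated) *$\mu_i\asymp i^{-b}$ for some $b>1$.*

**Definition 1.1.** The effective dimension is $\mathcal N(t)=\operatorname{Tr}(L_K(L_K+t)^{-1})$. The *critical scale* $s_m$ is the solution of $\mathcal N(s_m)=ms_m$.

As $t\to0$ we have $\mathcal N(t)\to\infty$ and, by dominated convergence, $t\mathcal N(t)\to0$. Hence

$$m^{-1}\ll s_m\ll m^{-1/2}.\tag{4}$$

Under Assumption 3, $\mathcal N(t)\asymp t^{-1/b}$ and $s_m\asymp m^{-b/(b+1)}$.

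**Learning Scheme.** The error $d_\lambda=f_{\mathbf z,\lambda}-f_\rho$ satisfies the normal equation

$$(T+P_\lambda)d_\lambda=\zeta-P_\lambda f_\rho.\tag{5}$$

Let $F(\lambda)$ be the minimum value in (1). Expanding the functional about its minimizer gives

$$F(\lambda)=\|\xi\|_m^2+\langle P_\lambda f_\rho,f_\rho\rangle-\mathcal D(\lambda),\tag{6}$$

where

$$\mathcal D(\lambda)=\langle(T+P_\lambda)d_\lambda,d_\lambda\rangle=\|(T+P_\lambda)^{-1/2}(\zeta-P_\lambda f_\rho)\|_K^2.$$

We state the algorithm for $p\ge2$ penalties, with $F(\lambda)=\min_f\{\psi_0(f)+\sum_{j=1}^p\lambda_j\psi_j(f)\}$. For $p=2$ it is the algorithm of [3, 7, 8], run without a stopping tolerance.

**Algorithm 1.** Start from $\lambda^0\in(0,\infty)^p$. Given $\lambda^k$, compute a minimizer $f^k$ and set

$$\lambda_j^{k+1}=\frac{F(\lambda^k)-\lambda_j^k\psi_j(f^k)}{(\gamma+p-1)\,\psi_j(f^k)},\qquad1\le j\le p.\tag{7}$$

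If a denominator vanishes, the algorithm *halts*, and we put $f^l=f^k$ for $l>k$. We write $\lambda^+$ for the update of $\lambda$.

**Definition 1.2.** For $p=2$, a deterministic start $\lambda^0=\lambda^0(m)$ is *admissible* if $s_m\ll\lambda_1^0\ll1$ and $\lambda_2^0=O(\lambda_1^0)$.

By (4), the start $\lambda_1^0=\lambda_2^0=m^{-1/2}$ is admissible for every kernel.

## 2 Convergence Analysis of the Algorithm

In this section the data are fixed. The functions $\psi_0,\dots,\psi_p$ are arbitrary nonnegative functions on a set, and we assume only that the minimum defining $F$ is attained. Put $N=\gamma+p$ and, following [7, 13],

$$\Phi(\lambda)=\frac{F(\lambda)^N}{\lambda_1\cdots\lambda_p}.$$

At a minimizer $f$ for $\lambda$, define the shares $a_0=\psi_0(f)/F(\lambda)$ and $a_j=\lambda_j\psi_j(f)/F(\lambda)$. They sum to one. The *imbalance* $w=(Na_j-1)_{j=1}^p$ vanishes exactly when $\gamma\lambda_j\psi_j=\psi_0$ for all $j$. The weighted inequality between arithmetic and geometric means gives

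$$\psi_0^\gamma\,\psi_1\cdots\psi_p=a_0^\gamma\,a_1\cdots a_p\,\Phi(\lambda)\le\frac{\gamma^\gamma}{N^N}\Phi(\lambda)\le\gamma^{-p}\Phi(\lambda).\tag{8}$$

**Proposition 2.1.** *There is $c=c(\gamma,p)>0$ such that every step of Algorithm 1 satisfies*

$$\log\Phi(\lambda)-\log\Phi(\lambda^+)\ge c|w|^2.$$

*Proof.* We have $0<a_j<1$ and $\lambda_j^+/\lambda_j=(1-a_j)/((N-1)a_j)$. As in [13], we bound the new minimum by its value at the old minimizer:

$$\frac{F(\lambda^+)}{F(\lambda)}\le1+\sum_{j=1}^pa_j\Big(\frac{\lambda_j^+}{\lambda_j}-1\Big)=1-\frac1{N-1}\sum_{j=1}^pw_j.$$

Let $\ell(a)=\log\frac{1-a}a$, so that $\ell'(1/N)=-N^2/(N-1)$. Using $\log(1+x)\le x$, we get

$$\log\Phi(\lambda)-\log\Phi(\lambda^+)\ge\sum_{j=1}^pq(a_j),\qquad q(a)=\ell(a)-\ell(\tfrac1N)-\ell'(\tfrac1N)(a-\tfrac1N).$$

Now $\ell''>0$ on $(0,\frac12)$ and $1/N<\frac12$. Hence $q(a)\ge c(Na-1)^2$ on $(0,\frac12]$ for some $c>0$. This settles the case where all $a_j\le\frac12$.

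Otherwise exactly one of $a_1,\dots,a_p$ exceeds $\frac12$, say $a_1$. Observe that

$$\ell(a_1)+\ell(a_2)=\log\Big(1+\frac{1-a_1-a_2}{a_1a_2}\Big),\qquad1-a_1-a_2\ge0.$$

Replace $(a_1,a_2)$ by $(\frac12,a_1+a_2-\frac12)$. This keeps the sum and increases the product, so it does not increase $q(a_1)+q(a_2)$. All $p$ shares now lie in $(0,\frac12]$. Thus $\sum_jq(a_j)\ge q(\frac12)>0$. Since $|w|^2\le pN^2$, the claim follows after decreasing $c$. □

We shall use the Kurdyka–Łojasiewicz inequality in the following form; see [14] for the analytic case and [15] for the definable case. Let $G$ be real analytic, or locally Lipschitz and definable in an o-minimal structure. Every point $\bar\alpha$ has a neighborhood $V$ and a continuous concave increasing function $\theta$, with $\theta(0)=0$ and of class $C^1$ away from $0$, such that

$$\theta'(G(\alpha)-G(\bar\alpha))\,|w|\ge1\tag{9}$$

whenever $\alpha\in V$, $G(\alpha)>G(\bar\alpha)$ and $w$ is a Clarke subgradient of $G$ at $\alpha$.

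**Theorem 2.1.** *Suppose that $F$ is real analytic or semi-algebraic on $(0,\infty)^p$. For every $\gamma>0$ and every start from which Algorithm 1 does not halt, one of the following holds.*

*(i) The sequence $\lambda^k$ converges to a point of $(0,\infty)^p$, and $w^k\to0$.*

*(ii) The sequence $\lambda^k$ eventually leaves every compact subset of $(0,\infty)^p$. If the values $\psi_j(f^k)$, $0\le j\le p$, are bounded, then $\min_{0\le j\le p}\psi_j(f^k)\to0$.*

*Proof.* Put $\alpha^k=\log\lambda^k$ and $G(\alpha)=\log\Phi(e^\alpha)$, with logarithm and exponential taken coordinatewise. The function $F$ is positive and concave, and $(\psi_j(f^k))_{j\ge1}$ is a supergradient at $\lambda^k$. Hence $G$ is locally Lipschitz and $w^k$ is a Clarke subgradient of $G$ at $\alpha^k$. Moreover $G$ is analytic or definable in the real exponential field.

Suppose that $\alpha^k$ has an accumulation point $\bar\alpha$. By Proposition 2.1, $\delta_k=G(\alpha^k)-G(\bar\alpha)$ decreases to zero and $w^k\to0$. Since $\alpha_j^{k+1}-\alpha_j^k=\ell(a_j^k)-\ell(1/N)$, we have $|\alpha^{k+1}-\alpha^k|\le C|w^k|$ for large $k$. If some $\delta_k$ vanishes, the sequence is constant from then on. Otherwise, for large $k$ with $\alpha^k\in V$, concavity and (9) give

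$$\theta(\delta_k)-\theta(\delta_{k+1})\ge\theta'(\delta_k)\,c|w^k|^2\ge\frac cC|\alpha^{k+1}-\alpha^k|.$$

We conclude as in [14]. Choose a large $k$ for which the ball of radius $C\theta(\delta_k)/c$ about $\alpha^k$ lies in $V$. By induction the sequence stays in this ball and has finite length. This is case (i).

Suppose now that there is no accumulation point and that the $\psi_j(f^k)$ are bounded. If $\inf_k\Phi(\lambda^k)>0$, then $w^k\to0$, so all shares have positive limits. By the identity in (8), every $\psi_j(f^k)$ is then eventually bounded away from zero. Hence $\lambda_j^k=a_j^k\psi_0(f^k)/(a_0^k\psi_j(f^k))$ stays in a compact set, a contradiction. So $\Phi(\lambda^k)\to0$, and (8) completes the proof. □

**Remark 2.1.** For the scheme (1), the function $F$ is analytic and $f_{\mathbf z,\lambda}$ is continuous in $\lambda$. The limit in case (i) is therefore a balanced pair. The semi-algebraic case covers finite-dimensional models with $\ell^1$, $\ell^2$ and total variation terms, such as those of [7].

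## 3 Parameter Choice Rules: The Weight $\gamma$

We return to (1). Assumptions 1 and 2 are in force, $\gamma=\gamma_m$ is deterministic, and Algorithm 1 has an admissible start. We call the condition

$$\gamma\to\infty,\qquad\gamma s_m\to0\tag{10}$$

the *window*. After two preparatory propositions, Theorem 3.1 gives the error inside the window and Theorem 3.2 shows that the window is necessary. Theorem 3.3 describes its upper end, and Theorem 3.4 treats the case $Bf_\rho=0$.

Put $\mathcal V(t)=\mathbb E[\xi_1^2|K_{x_1}|_{t,*}^2]$. Then $\mathcal V\asymp\mathcal N$, and $\mathcal V=\sigma^2\mathcal N$ when the conditional variance is constant.

**Proposition 3.1.** *Let $t=t_m\to0$ be deterministic with $\liminf t/s_m>0$. Then:*

*(i) $\|(L_K+t)^{-1/2}(T-L_K)(L_K+t)^{-1/2}\|=o_P(1)$.*

*(ii) $|\zeta|_{t,*}^2=(1+o_P(1))\,\mathcal V(t)/m$.*

*(iii) If $f_m$ converges in probability to a fixed element of $\mathcal H_K$, then $t|f_m|_{t,*}^2=o_P(1)$.*

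*Proof.* Let $\Lambda=\kappa^2/t$ and $\mathcal N=\mathcal N(t)$. The function $\mathcal N(t)$ decreases and $t\mathcal N(t)$ increases. With (4), this gives $\Lambda\mathcal N/m=O(1)$ and $\Lambda/m\to0$. Put

$$v_i=(L_K+t)^{-1/2}K_{x_i},\qquad H=L_K(L_K+t)^{-1},\qquad Y_i=v_i\otimes v_i-H.$$

Then $\mathbb EY_i=0$, $\|v_i\|_K^2\le\Lambda$, $\|Y_i\|\le\Lambda$ and $\mathbb EY_i^2\le\Lambda H$.

The operator in (i) is $Z=\frac1m\sum Y_i$. Expand $Z^4$ and use $|\operatorname{Tr}(Y_1Y_2Y_1Y_2)|\le\operatorname{Tr}(Y_1^2Y_2^2)$. This yields

$$\mathbb E\operatorname{Tr}Z^4\le\frac{\mathbb E\operatorname{Tr}Y_1^4}{m^3}+\frac{3\operatorname{Tr}\big((\mathbb EY_1^2)^2\big)}{m^2}\le\frac{\Lambda^3\mathcal N}{m^3}+\frac{3\Lambda^2\mathcal N}{m^2}\to0.$$

For (ii), the variable $|\zeta|_{t,*}^2=m^{-2}\sum_{i,j}\xi_i\xi_j\langle v_i,v_j\rangle$ has mean $\mathcal V(t)/m$. Its diagonal part has variance $O(\Lambda\mathcal N/m^3)$. Its off-diagonal part has variance $O(\operatorname{Tr}H^2/m^2)=O(\mathcal N/m^2)$. Both are $o(\mathcal N^2/m^2)$, so Chebyshev's inequality applies.

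For (iii), the contractions $\sqrt t(L_K+t)^{-1/2}$ tend strongly to zero because $L_K$ is injective. □

**Proposition 3.2.** *Let $s_m\ll t\ll1$, fix $C\ge1$, and put $Q_t=[t/C,Ct]\times(0,Ct]$. If $Bf_\rho=0$ almost surely, put instead $Q_t=[t/C,Ct]\times(0,\infty)$. Uniformly over $\lambda\in Q_t$,*

$$\mathcal D(\lambda)=o_P(t),\qquad\|d_\lambda\|_K=o_P(1),\qquad\psi_0(f_{\mathbf z,\lambda})=\sigma^2+o_P(1).$$

*If also $\gamma\to\infty$, then $\gamma\lambda_j^+=\sigma^2/R_j^2+o_P(1)$ uniformly over $Q_t$, for each $j$ with $R_j>0$.*

*Proof.* By Proposition 3.1(i), w.h.p. $T+P_\lambda\ge(L_K+t)/(2C)$ on $Q_t$. Hence

$$\mathcal D(\lambda)^{1/2}\le\sqrt{2C}\,\big(|\zeta|_{t,*}+Ct|f_\rho|_{t,*}+Ct|A_mf_\rho|_{t,*}\big).$$

Since $\mathcal N(t)/m\le s_m=o(t)$, parts (ii) and (iii) show that the right side is $o_P(\sqrt t)$. The inequality $\lambda_1\|d_\lambda\|_K^2\le\mathcal D(\lambda)$ gives the second claim. Consequently $\psi_0=\|\xi-Sd_\lambda\|_m^2\to\sigma^2$ and $\psi_j\to R_j^2$.

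Both products $\lambda_j\psi_j$ are $o_P(1)$. When $Bf_\rho=0$, this follows for $j=2$ from $\lambda_2\psi_2\le\mathcal D(\lambda)$. The last claim now follows from (7). □

**Theorem 3.1.** *Let $R_2>0$ and let $\gamma$ satisfy (10). W.h.p. Algorithm 1 converges to a balanced pair $\hat\lambda$. In probability, $\gamma\hat\lambda_j\to\sigma^2/R_j^2$ and $\|d_{\hat\lambda}\|_K\to0$. Moreover, w.h.p.,*

$$\|d_{\hat\lambda}\|_\rho^2+\frac1\gamma\|d_{\hat\lambda}\|_K^2\ \asymp\ \frac{\mathcal N(1/\gamma)}m+\frac1{\gamma^2}\big\|(L_K+\gamma^{-1})^{-1/2}h_m\big\|_K^2,\tag{11}$$

*with constants independent of $m$, where*

$$h_m=\frac{f_\rho}{\|f_\rho\|_K^2}+\frac{B^*Bf_\rho}{\|Bf_\rho\|_K^2}.$$

*Proof.* Let $t=1/\gamma$, and let $Q$ be the compact box $\{\lambda:\frac12\le\gamma\lambda_jR_j^2/\sigma^2\le2,\ j=1,2\}$. Proposition 3.2 at the scale $\lambda_1^0$ shows that $\lambda^1\in Q$ w.h.p. At the scale $t$, it shows that w.h.p. the update is defined on $Q$ and maps $Q$ into itself. Theorem 2.1 gives convergence to a balanced pair $\hat\lambda\in Q$. Both limits follow from Proposition 3.2, since $\hat\lambda^+=\hat\lambda$.

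Write $\hat f$, $d$ and $P$ for the estimator, its error and the penalty operator at $\hat\lambda$. W.h.p., $T+P$ lies between two fixed positive multiples of $L_K+t$. Hence (5) gives

$$|d|_t\asymp|\zeta-Pf_\rho|_{t,*}.\tag{12}$$

Now $\hat\lambda_j=t\psi_0(\hat f)/\psi_j(\hat f)$ and $|\psi_j(\hat f)-\psi_j(f_\rho)|=O_P(1)\|d\|_K$ for $j=1,2$. By Proposition 3.1(iii),

$$|Pf_\rho-t\psi_0(\hat f)h_m|_{t,*}\le O_P(t)\,\|d\|_K\big(|f_\rho|_{t,*}+|A_mf_\rho|_{t,*}\big)\le o_P(1)\,|d|_t.$$

We may therefore replace $Pf_\rho$ by $t\psi_0(\hat f)h_m$ in (12).

The vector $v=(L_K+t)^{-1}h_m$ depends only on the inputs. Given the inputs, $\langle\zeta,v\rangle$ has mean zero and variance $O(\langle Tv,v\rangle/m)$, which is w.h.p. $O(|h_m|_{t,*}^2/m)$. Since $m|\zeta|_{t,*}^2\to\infty$ in probability, we get $\langle\zeta,v\rangle=o_P(1)|\zeta|_{t,*}|h_m|_{t,*}$. Thus

$$|\zeta-t\psi_0(\hat f)h_m|_{t,*}^2=(1+o_P(1))\big(\mathcal V(t)/m+\sigma^4t^2|h_m|_{t,*}^2\big),$$

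which proves (11). □

**Remark 3.1.** The vector $h_m$ is the gradient of $\log(\|f\|_K\|Bf\|_K)$ at $f_\rho$. Since (11) is two-sided, the rate of the PB-principle is decided by the smoothness of this gradient. Smoothness of $f_\rho$ alone does not suffice; see Remark 4.1.

**Theorem 3.2.** *Let $R_2>0$ and let Assumption 3 hold. Balanced pairs $\hat\lambda$ with $\|d_{\hat\lambda}\|_K=o_P(1)$ exist w.h.p. if and only if*

$$\gamma\to\infty\qquad\text{and}\qquad\gamma=o\big(m^{b/(b+1)}\big).$$

*Proof.* Sufficiency is Theorem 3.1. For necessity, take such pairs and keep the notation $\hat f,d,P$. Then $\psi_0(\hat f)\to\sigma^2$, and $\psi_j(\hat f)\to R_j^2$ for $j=1,2$. Equation (5) reads $\zeta=Td+P\hat f$. Hence

$$\frac{2\psi_0(\hat f)}\gamma=\langle P\hat f,\hat f\rangle=\langle\xi-Sd,\,Sf_\rho+Sd\rangle_m=o_P(1),\tag{13}$$

so $\gamma\to\infty$.

Suppose that $\gamma s\ge c>0$ along a subsequence, where $s=s_m$. Along it, $\hat\lambda_j=O_P(s)$. Let $t=Ms$ with $M\ge1$ fixed. Proposition 3.1(iii) gives $|P\hat f|_{t,*}=o_P(\sqrt s)$. Also

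$$\|(T+t)^{-1/2}Td\|_K^2=\|Sd\|_m^2-t\langle T(T+t)^{-1}d,d\rangle=\|Sd\|_m^2+o_P(s).$$

Apply $(T+t)^{-1/2}$ to $\zeta=Td+P\hat f$ and use Proposition 3.1(i) and (ii). We obtain

$$\sqrt{\mathcal V(Ms)/m}=\|Sd\|_m+o_P(\sqrt s).$$

The leading term on the right does not depend on $M$, and $\mathcal V(s)/m\asymp s$. Hence $\mathcal V(Ms)/\mathcal V(s)\to1$ for every $M$. Under Assumption 3 this ratio is eventually at most $CM^{-1/b}$, with $C$ independent of $M$. This is a contradiction. □

**Remark 3.2.** Equation (13) uses only $\|Sd\|_m\to0$. A fixed weight $\gamma$ is therefore inconsistent even in the empirical norm, for every kernel and every $B$. By (4), the weight $\gamma=\sqrt m$ lies in the window for every kernel, while a weight proportional to $m$ never does.

**Theorem 3.3.** (Sharp threshold) *Let $A$ be compact, let $R_2>0$, and let the conditional variance be constant. Suppose that $\mathcal N(ut)/\mathcal N(t)\to u^{-1/b}$ as $t\to0$ for all $u>0$, where $b>1$. Let $\gamma s_m\to g\in(0,\infty]$, and put*

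$$g_*=\frac{b^{2b/(b+1)}}{b+1}\Big(\frac\sigma{\|f_\rho\|_K}\Big)^{2/(b+1)}.$$

*(i) If $g<g_*$, then w.h.p. Algorithm 1 converges to a balanced pair $\hat\lambda$. In probability,*

$$\|d_{\hat\lambda}\|_K^2\to\eta\,\|f_\rho\|_K^2,\qquad\gamma\|d_{\hat\lambda}\|_\rho^2\to\frac{(b-1)\eta}{1+\eta}\,\sigma^2,$$

*where $\eta$ is the unique solution in $(0,b)$ of*

$$\frac{1+b}{1+\eta}\Big(\frac\eta b\Big)^{b/(b+1)}=\frac g{g_*}.\tag{14}$$

*(ii) If $g>g_*$, then for every $C>0$ there is $c>0$ such that w.h.p. no balanced pair has its estimator in*

$$U=\{f:\ \|f-f_\rho\|_K\le C,\ \|f-f_\rho\|_\rho\le c\}.$$

*If moreover $g<\infty$, there is $k_0$ independent of $m$ such that w.h.p. $f^k\notin U$ for all $k\ge k_0$.*

*Proof.* Write $s=s_m$ and $\lambda=su$ with $u\in(0,\infty)^2$.

*Step 1: the limit of the value function.* The contractions $\sqrt s(L_K+s)^{-1/2}$ tend strongly to zero and $A$ is compact. Hence $s\|(L_K+s)^{-1/2}A_m(L_K+s)^{-1/2}\|=o_P(1)$. With Proposition 3.1(i), this gives, locally uniformly in $u$,

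$$(1-o_P(1))(L_K+su_1)\le T+P_{su}\le(1+o_P(1))(L_K+su_1).\tag{15}$$

For fixed $u$, parts (ii) and (iii) of that proposition now yield $\mathcal D(su)/s\to\sigma^2u_1^{-1/b}$. By (6),

$$W_m(u):=\frac{F(su)-\|\xi\|_m^2}s\ \longrightarrow\ W(u):=R_1^2u_1+R_2^2u_2-\sigma^2u_1^{-1/b}\tag{16}$$

in probability.

The functions $W_m$ are concave and differentiable, with $\partial_jW_m(u)=\psi_j(f_{\mathbf z,su})$. If differentiable concave functions converge to a differentiable concave function on a dense subset of an open convex set, then they and their gradients converge locally uniformly [16, Theorems 10.8 and 25.7]. This carries over to convergence in probability: every subsequence has a further subsequence along which (16) holds almost surely at all rational $u$. Put

$$\eta(u_1)=\frac{\sigma^2}{bR_1^2}\,u_1^{-1-1/b}.$$

Then, locally uniformly in probability,

$$\psi_1(f_{\mathbf z,su})\to R_1^2(1+\eta(u_1)),\qquad\psi_2(f_{\mathbf z,su})\to R_2^2,\qquad\mathcal D(su)/s\to bR_1^2u_1\eta(u_1).$$

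By (15), $|d_{su}|_s=O_P(\sqrt s)$. Thus $|\langle d_{su},f_\rho\rangle|\le|d_{su}|_s|f_\rho|_{s,*}=o_P(1)$. Expanding $\psi_1=\|f_\rho+d_{su}\|_K^2$ and using (15) again, we find

$$\|d_{su}\|_K^2\to R_1^2\eta(u_1),\qquad\|d_{su}\|_\rho^2/s\to(b-1)R_1^2u_1\eta(u_1),\tag{17}$$

again locally uniformly.

*Step 2: the limit of the update.* Let $g<\infty$ and $\bar u_j=\sigma^2/(gR_j^2)$. By Step 1, the map $u\mapsto(su)^+/s$ converges locally uniformly in probability to

$$u\mapsto(\tau(u_1),\bar u_2),\qquad\tau(u_1)=\frac{\bar u_1}{1+\eta(u_1)}.\tag{18}$$

By Proposition 3.2, $\lambda^1/s\to(\bar u_1,\bar u_2)$.

The function $\tau$ is increasing, and $\tau(u_1)-u_1$ has the sign of $\bar u_1-u_1(1+\eta(u_1))$. The function $u_1(1+\eta(u_1))$ is strictly convex, tends to infinity at both ends, and has derivative $1-\eta(u_1)/b$. Its minimum is attained at $u_*=(\sigma/(bR_1))^{2b/(b+1)}$ and equals

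$$(1+b)u_*=\frac{\sigma^2}{g_*R_1^2}.$$

So for $g<g_*$, the map $\tau$ has exactly two fixed points $u_-<u_*<u_+$, and $\tau(u_1)>u_1$ between them. For $g>g_*$, we have $\tau(u_1)<u_1$ everywhere.

*Step 3: proof of (i).* Fix $u'\in(u_-,u_+)$. The box $[u',2\bar u_1]\times[\bar u_2/2,2\bar u_2]$ contains $(\bar u_1,\bar u_2)$ in its interior, and (18) maps it into its interior. W.h.p. it therefore contains $\lambda^k/s$ for all $k\ge1$. By Theorem 2.1 the iterates converge to a balanced pair $\hat\lambda$.

The only fixed point of (18) in the box is $(u_+,\bar u_2)$. By uniform convergence, $\hat\lambda/s$ tends to it in probability. Set $\eta=\eta(u_+)\in(0,b)$. Then $u_+=u_*(b/\eta)^{b/(b+1)}$, and the equation $u_+(1+\eta)=\bar u_1$ becomes (14). The left side of (14) is strictly increasing on $(0,b)$, which gives uniqueness. The two limits follow from (17).

*Step 4: balanced pairs in (ii).* A bounded sequence in $\mathcal H_K$ that tends to zero in $L^2(\rho_X)$ tends weakly to zero, because $L_K$ is injective. Since $A$ is compact, we can choose $c$ so that $\langle Af,f\rangle\ge R_2^2/2$ on $U$. W.h.p., $\psi_1$ and $\psi_2$ then lie between fixed positive constants on $U$, and $\psi_0$ is bounded there. By (16), there is $C'$ such that w.h.p.

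$$\psi_0(f)\ge F(s,s)-s\psi_1(f)-s\psi_2(f)\ge\|\xi\|_m^2-C's\qquad\text{for all }f\in U.\tag{19}$$

Hence, for any balanced pair with estimator in $U$, the vector $\gamma\lambda$ lies in a fixed compact subset of $(0,\infty)^2$.

If $g<\infty$, then $\lambda/s$ also lies in a fixed compact set. The map (18) has no fixed point there, so w.h.p. there is no such pair. If $g=\infty$, fix $\delta>0$ with $W(\delta,\delta)<-C'-1$. For large $m$ such a pair has $\lambda_j\le\delta s$. Then w.h.p. $\psi_0\le F(\delta s,\delta s)<\|\xi\|_m^2-C's$, contrary to (19).

*Step 5: iterates in (ii).* Let $g_*<g<\infty$ and $\Gamma(\lambda)=s^2\Phi(\lambda)/\|\xi\|_m^{2\gamma+4}$. By (8) and (19), there is $c'>0$ such that w.h.p. every iterate $f^k\in U$ satisfies

$$\Gamma(\lambda^k)\ge(\gamma s)^2\Big(1-\frac{C's}{\|\xi\|_m^2}\Big)^\gamma\,\frac{\psi_1(f^k)\psi_2(f^k)}{\|\xi\|_m^4}\ge c'.$$

For fixed $k$, Step 2 shows that $\lambda^k/s$ tends in probability to $u^{(k)}=(\tau^{k-1}(\bar u_1),\bar u_2)$, where $\tau^{k-1}$ is the iterate of $\tau$. By (16),

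$$\Gamma(\lambda^k)\to\frac{\exp\big(gW(u^{(k)})/\sigma^2\big)}{u_1^{(k)}u_2^{(k)}}.$$

As $k\to\infty$, we have $u_1^{(k)}\downarrow0$, so this limit tends to zero. Choose $k_0$ for which it is below $c'/2$. By Proposition 2.1, w.h.p. $\Gamma(\lambda^k)<c'$ at every step $k\ge k_0$. Hence $f^k\notin U$. □

**Remark 3.3.** The threshold does not depend on $B$. As $g\uparrow g_*$, the limit of $\|f_{\mathbf z,\hat\lambda}\|_K^2$ rises to the finite value $(1+b)\|f_\rho\|_K^2$, and then the solution disappears. For example, take $K(x,x')=1+\min(x,x')$ with uniform inputs on $[0,1]$. Then $b=2$, $\mathcal N(t)\sim1/(2\sqrt t)$, and the critical weight is

$$\frac{g_*}{s_m}\sim\frac43\Big(\frac{\sigma m}{\|f_\rho\|_K}\Big)^{2/3}.$$

**Theorem 3.4.** *Suppose that $Bf_\rho=0$ almost surely and that $\gamma$ satisfies (10). Then $\sup_k\|f^k-f_\rho\|_K=o_P(1)$. W.h.p., at every step $k\ge1$ that the algorithm performs,*

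$$\frac{\sigma^2}{2R_1^2}\le\gamma\lambda_1^k\le\frac{2\sigma^2}{R_1^2},$$

*and either $Bf^k=0$ or $\lambda_2^{k+1}\ge2\lambda_2^k$. In particular, w.h.p. $Bf^k\to0$ as $k\to\infty$.*

*Proof.* Apply Proposition 3.2 at the scales $\lambda_1^0$ and $1/\gamma$, with no upper restriction on $\lambda_2$. W.h.p. the first update enters the stated strip and later updates do not leave it. The same proposition gives the bound on the errors. In particular $f^k\ne0$, so the algorithm can halt only when $Bf^k=0$.

Uniformly on the strip, $\lambda_2\psi_2\le\mathcal D(\lambda)=o_P(1/\gamma)$. Therefore w.h.p.

$$\frac{\lambda_2^+}{\lambda_2}\ge\frac{\psi_0}{(1+\gamma)\mathcal D(\lambda)}\ge2.$$

If the algorithm does not halt, then $\|Bf^k\|_K^2\le\mathcal D(\lambda^k)/\lambda_2^k\to0$. □

**Remark 3.4.** For the penalty (2), $R_2=0$ implies $Bf_\rho=0$ almost surely. Theorems 3.1 and 3.4 then cover every target allowed by Assumption 1. Inside the window, the algorithm w.h.p. turns the second penalty into the constraint $Bf=0$ exactly when the target satisfies that constraint. This is an analogue of the oracle property of broken adaptive ridge regression in linear models [17].

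## 4 Realization for Manifold Regularization

We now derive rates for the penalty (2). Let $\phi$ be a continuous increasing function with $\phi(0)=0$. As in [3], put

$$\Omega_{\phi,R}=\{\phi(L_K)v:\|v\|_K\le R\},\qquad\Psi(t)=t^{\frac12+\frac1{2b}}\phi(t).$$

**Corollary 4.1.** *Let $B$ be given by (2), let $R_2>0$, and let Assumption 3 hold. Suppose that $f_\rho\in\Omega_{\phi,R}$ and that $\sqrt t/\phi(t)$ is nondecreasing. Take $t=\Psi^{-1}(m^{-1/2})$ and $\gamma=1/t$. Then w.h.p. the limit of Algorithm 1 satisfies*

$$\|L_K^\nu(f_{\mathbf z,\hat\lambda}-f_\rho)\|_K\le C\,t^\nu\phi(t),\qquad0\le\nu\le\tfrac12.$$

*Proof.* We have $\mathcal N(t)/m\asymp t\phi(t)^2$ and $(t/s_m)^{1+1/b}\asymp\phi(t)^{-2}\to\infty$. So (10) holds. The monotonicity of $\phi$ and of $\sqrt t/\phi(t)$ gives $|f_\rho|_{t,*}\le R\phi(t)/\sqrt t$ and $t=O(\phi(t)^2)$.

Let $T'$ be the analogue of $T$ for all $n$ inputs. From (2), $A_m\le2T'$. Proposition 3.1(i), applied to these inputs, gives $A_m\le4(L_K+t)$ w.h.p. Hence $|A_mf_\rho|_{t,*}\le2\|Bf_\rho\|_K$. The right side of (11) is thus $O(t\phi(t)^2)$. Finally, $\|L_K^\nu d\|_K\le t^{\nu-1/2}|d|_t$ for every $d\in\mathcal H_K$. □

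These are the rates of [3, Theorem 2.1], now attained with $\hat\lambda_2\asymp\hat\lambda_1$.

**Remark 4.1.** The corollary fails for general bounded $B$, which [3] allows. Under Assumption 3, take $f_\rho=e_1$ and $B^*B=v\otimes v$, where $v=\sum_ie_i/(\sqrt i\log(i+1))$. Then $h_m=e_1+v/\langle v,e_1\rangle$, and for small $t$,

$$t^2|h_m|_{t,*}^2\ge\frac t2\sum_{\mu_i\le t}\langle h_m,e_i\rangle^2\ge\frac{ct}{\log(1/t)}.$$

By (11), for every weight in the window, w.h.p. either $\|d_{\hat\lambda}\|_K^2\ge c/\log m$ or $\|d_{\hat\lambda}\|_\rho^2\ge cs_m/\log m$. So the rates fail for every $\phi(t)=t^r$ with $r>0$, although $f_\rho$ satisfies source conditions of all orders.

Next we consider an idealized form of the two moon data set used in [3].

**Corollary 4.2.** *Let $B$ be given by (2). Let $X_1,\dots,X_J$ be a partition of $X$ into sets of positive measure whose indicators $\chi_l$ belong to $\mathcal H_K$. Suppose that $f_\rho$ is constant on each $X_l$, that $\omega$ vanishes between different sets, and that w.h.p. the weighted graph on the inputs in each $X_l$ is connected. Take $\gamma=\sqrt m$ and $\lambda_1^0=\lambda_2^0=m^{-1/2}$. Then*

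$$\limsup_{k\to\infty}\ \max_{i\le n}|f^k(x_i)-f_\rho(x_i)|=O_P(m^{-1/2}).$$

*If $n\ge m^2$, then also $\limsup_k\|f^k-f_\rho\|_\rho=O_P(m^{-1/2})$.*

*Proof.* We have $B\chi_l=0$ and $Bf_\rho=0$, so Theorem 3.4 applies. Put $d^k=f^k-f_\rho$. Taking the inner product of (5) with $\chi_l$ gives

$$\frac1m\sum_{i\le m}d^k(x_i)\chi_l(x_i)=\frac1m\sum_{i\le m}\xi_i\chi_l(x_i)-\lambda_1^k\langle f^k,\chi_l\rangle=O_P(m^{-1/2}),$$

uniformly in $k$. So the mean of $d^k$ over the labeled inputs in $X_l$ is $O_P(m^{-1/2})$. Since $Bd^k\to0$, connectedness forces the oscillation of $d^k$ over all inputs in $X_l$ to vanish as $k\to\infty$. This proves the first claim.

For the second, Proposition 3.1(i) for the $n$ inputs gives w.h.p.

$$\|d^k\|_\rho^2\le2\max_{i\le n}d^k(x_i)^2+2s_n\|d^k\|_K^2.$$

By (4), $s_n=o(1/m)$. □

**Remark 4.2.** Fast rates under a cluster assumption are known for procedures that estimate the clusters [18]. Here the balancing iteration achieves one with a tuning that depends only on $m$, and it remains consistent when the assumption is false. For comparison, under the hypotheses of [19], single-penalty regularization saturates at the slower rate $m^{-b/(2b+1)}$.

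Oracle properties typically cost uniformity [20]. The same happens here, for every $B$ satisfying Assumption 2.

**Proposition 4.1.** *Let $\gamma$ satisfy (10). Fix $\rho_X$ and the conditional law of the noise, and let the target $f_\rho^{(m)}$ be a multiple of $e_1$ with $\|f_\rho^{(m)}\|_\rho=\sigma/(2\sqrt\gamma)$. Then w.h.p. Algorithm 1 either halts or satisfies $\lambda_1^k\to\infty$ and $f^k\to0$.*

*Proof.* The targets tend to zero in $\mathcal H_K$. The proof of Proposition 3.2 therefore gives $\|f^0\|_K=o_P(1)$ and $\psi_0(f^0)\to\sigma^2$. So w.h.p. $\lambda_1^1\ge1/\gamma$, unless the algorithm halts.

Let $\lambda_1\ge1/\gamma$, let $\lambda_2>0$ be arbitrary, and put $f=f_{\mathbf z,\lambda}$. Since $(T+P_\lambda)f=\zeta+Tf_\rho^{(m)}$, we have, uniformly in such $\lambda$,

$$\|(T+P_\lambda)^{1/2}f\|_K\le\|(T+\gamma^{-1})^{-1/2}\zeta\|_K+\|Sf_\rho^{(m)}\|_m=\frac{\sigma/2+o_P(1)}{\sqrt\gamma}.$$

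Hence $\gamma\lambda_1\psi_1(f)\le\sigma^2/4+o_P(1)$, while

$$F(\lambda)=\|\mathbf y\|_m^2-\|(T+P_\lambda)^{1/2}f\|_K^2=\sigma^2+o_P(1).$$

By (7), w.h.p. $\lambda_1^+\ge2\lambda_1$ throughout this region. The claim follows from $\|f^k\|_K^2\le\|\mathbf y\|_m^2/\lambda_1^k$. □

**Remark 4.3.** These targets belong to any given $\Omega_{\phi,R}$ for large $m$. Suppose that $A\ne0$ and that Assumption 3 holds. Then no deterministic weight makes Algorithm 1, from an admissible start, return a balanced pair with the rates of [3] uniformly over $\Omega_{\phi,R}$. Indeed, the class contains a target with $R_2>0$, so Theorem 3.2 forces (10), and Proposition 4.1 then applies.

## 5 Conclusion

The fixed point algorithm of the PB-principle is a descent method for arbitrary penalties. Under polynomial eigenvalue decay, and for targets on which the second penalty does not vanish, the principle is consistent in the kernel norm exactly for $1\ll\gamma\ll m^{b/(b+1)}$. For compact second penalties and regularly varying spectra, the accurate balanced solution disappears at an explicit critical weight. With the graph Laplacian, the principle attains the a priori rates at fixed targets, and the parametric rate under the cluster assumption.

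The statistical results are asymptotic, and the weight function $\omega$ is fixed. We have not treated the boundary case $g=g_*$, nor identified the limit of the iterates above the threshold. Whether a data-dependent weight $\gamma$ can restore uniform minimax rates remains open.
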